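# Spiked sample covariance eigenvalues when almost all entries are missing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis is often applied to data of which only a small fraction is observed. Cheng, Li, Yin and Zhang obtained a central limit theorem for the spiked eigenvalues of the zero-filled sample covariance matrix when the population is block diagonal and the observation rate $\theta$ stays bounded away from zero. We remove both restrictions. For sub-Gaussian data with bounded covariance or delocalized factors, our theorem requires only $n\theta/\log n\to\infty$, and it fails when $n\theta=o(\log n)$. The size of the fluctuation ranges from $n^{-1/2}$ to $(n\theta)^{-1/2}$, according to the localization of the eigenvector. Sparse observation also creates a bias of order $(n\theta)^{-1}$, which we compute. In the Gaussian one-factor model, the classical centering is valid if and only if $n\theta^2\to\infty$.

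## 1. Introduction

In rating data, large surveys and sensor networks, each sample may reveal very few of its coordinates. A simple way to carry out principal component analysis is to replace the missing entries by zeros. Inference then depends on the distribution of the leading eigenvalues of the resulting matrix.

For complete data, this question is studied in the spiked model of Johnstone [18]. Baik, Ben Arous and Péché [4] found the threshold above which a spike separates from the bulk. Paul [23] and Bai and Yao [3] proved central limit theorems (CLTs) above it. Jiang and Bai [17] and Zhang et al. [28] treated populations without block structure.

For incomplete data, Jurczak and Rohde [19] studied the limiting spectrum, and Li et al. [21] studied linear spectral statistics. The work closest to ours is that of Cheng, Li, Yin and Zhang [9]. Their main result, Theorem 2.5 of [9], is a CLT for spikes carried by finitely many coordinates that are independent of all the others. Their assumptions also force the largest observation probability $\theta$ to be bounded below.

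Less is known when $\theta\to0$. The local laws [13, 22] for dependent coordinates require optimal concentration of quadratic forms, which fails once $\theta\le n^{-\epsilon}$. For sparse or inhomogeneous Wigner noise, [12, 14] give first-order limits of outliers down to logarithmic sparsity, and [15] treats fluctuations for Gaussian noise with a deterministic variance profile. The distributional results for incomplete matrices [10, 27] and sparse graphs [8, 11] concern signals much larger than the noise.

We prove a CLT for every fixed supercritical spike, with arbitrary eigenvectors and with observation rates down to the order $\log n/n$. We also determine the correction to the centering. We know of no earlier CLT for this model with $\theta\to0$ at a bounded signal-to-noise ratio.

Several ingredients come from earlier work. The martingale and two-resolvent calculation follows Bai, Miao and Pan [1]. The norm bound adapts the moment comparison of Bandeira and van Handel [5] and of Latała, van Handel and Youssef [20]. A shift of order $(n\theta)^{-1}$ is known for the bulk edge of sparse matrices [16], and the obstruction below $\log n$ is the high-degree effect known for random graphs [6]. The main additional tools are an $\ell^4$ estimate for resolvent vectors and a smoothing argument that needs this estimate only at distance $(\log n\theta)^{-2}$ from the real axis.

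Section 2 states the results, and Section 3 applies them to two models. Section 4 contains the proofs, which use the lemmas of Section 5.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|g\|_m$ for the $\ell^m$ norm of a vector, and $\circ$ for the Hadamard product. Matrix error terms are measured in spectral norm. Constants $C$ may change from line to line.

## 2. Model assumptions and main results

Let $x=\Sigma^{1/2}\xi\in\mathbb R^p$, where $\Sigma^{1/2}$ is the symmetric root and the entries of $\xi$ are i.i.d. with a fixed law of mean zero and variance one. Let $b_i\sim\mathrm{Ber}(\theta_i)$, $0<\theta_i\le1$, be independent of each other and of $\xi$. Both $\Sigma$ and the $\theta_i$ may depend on $n$. Put
$$\theta=\max_i\theta_i,\qquad d=n\theta,\qquad y=\theta^{-1/2}\,b\circ x,\qquad S=\frac1n\sum_{l=1}^ny_ly_l^T,$$
where the $y_l$ are independent copies of $y$. The matrix studied in [9] is $\theta S$.

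Set $P=\operatorname{diag}(\theta_i)$, $Q=\theta^{-1/2}P\Sigma^{1/2}$, $\eta_i=\theta^{-1/2}(b_i-\theta_i)$ and $\omega_i=\mathbb E\eta_i^2\le1$. Then
$$y=Q\xi+\eta\circ x,\qquad T:=\mathbb Eyy^T=QQ^T+D,\qquad D=\operatorname{diag}(\omega_i\Sigma_{ii}).\tag{2.1}$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S$. Let $t_1\ge t_2\ge\cdots$ be those of $T$, with orthonormal eigenvectors $u_i$.

**Assumption a:** $p/n\to c\in(0,\infty)$ and $d\ge\log n$.

**Assumption b:** $\mathbb E\xi_1^4<\infty$.

**Assumption c:** $\max_i\Sigma_{ii}+\theta\|\Sigma\|\le C$, and the empirical spectral distribution of $T$ converges weakly to $H$.

**Assumption d:** For a fixed $N$, the eigenvalues $t_1,\dots,t_N$ take the values $\alpha_{n,1}>\dots>\alpha_{n,K}$ on fixed index sets $I_1,\dots,I_K$. These values converge to $\alpha_1>\dots>\alpha_K>\limsup t_{N+1}$, and $\psi'(\alpha_K)>0$, where
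$$\psi(\zeta)=\zeta\Big(1+c\int\frac{t\,H(dt)}{\zeta-t}\Big).$$

**Assumption e:** One of the following holds.

- (e1) $\inf_n\theta>0$.
- (e2) $\mathbb E|\xi_1|^q<\infty$ and $d\ge n^{2/(q-2)+\epsilon}$ for some $q>4$ and $\epsilon>0$.
- (e3) $\xi_1$ is sub-Gaussian and $d/(\log n+\mu\log^2n)\to\infty$.

In (e2) and (e3) we also require $\Sigma=\Sigma_0+\Sigma_1$ with $\|\Sigma_0\|\le C$. Here $\Sigma_1$ is the part of the spectral decomposition belonging to a fixed number, possibly zero, of leading eigenvalues, and $\mu=\max_i(\Sigma_1)_{ii}\le C$.

If $\|\Sigma\|$ is bounded, or the leading eigenvectors have entries $O(p^{-1/2})$, the rate condition in (e3) is simply $n\theta/\log n\to\infty$. Allowing $\|\Sigma\|\asymp1/\theta$ matters, because the off-diagonal entries of $\Sigma$ enter $T$ with a factor of at most $\theta$.

Define
$$\psi_n(\zeta)=\zeta\Big(1+\frac1n\sum_{i>N}\frac{t_i}{\zeta-t_i}\Big),\qquad\rho_{n,k}=\psi_n(\alpha_{n,k}),\qquad\rho_k=\psi(\alpha_k).$$
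Fix $\zeta_*\in(\limsup t_{N+1},\alpha_K)$ with $\psi'(\zeta_*)>0$. Then $\psi'>0$ on $[\zeta_*,\infty)$. The first result locates the outliers.

**Proposition 2.1.** Under Assumptions a–e, $\lambda_j\to\rho_k$ in probability for $j\in I_k$, and $\lambda_{N+1}\le\psi(\zeta_*)+o_p(1)$.

Let $\kappa(g_1,g_2,g_3,g_4)$ be the joint cumulant of $g_1^Ty,\dots,g_4^Ty$. Put $U_k=(u_i)_{i\in I_k}$ and
$$\tau_k^2=1+\frac1\theta\sum_{i\in I_k}\|u_i\|_4^4.$$
Our main result is the following CLT.

**Theorem 2.2.** Under Assumptions a–e, there are deterministic symmetric matrices $B_{n,k}$ and random symmetric matrices $W_{n,k}$, indexed by $I_k$, with the following properties. With probability tending to one, the numbers $\lambda_j-\rho_{n,k}$, $j\in I_k$, are the eigenvalues of
$$B_{n,k}+\frac{\tau_k}{\sqrt n}W_{n,k}.$$
The matrices $W_{n,1},\dots,W_{n,K}$ are asymptotically jointly centered Gaussian. The covariance of the entries indexed by $i,j\in I_k$ and $i',j'\in I_{k'}$ is
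$$\frac{\psi'(\alpha_k)\psi'(\alpha_{k'})\,\kappa(u_i,u_j,u_{i'},u_{j'})+\alpha_k^2\psi'(\alpha_k)(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})}{\tau_k\tau_{k'}}.\tag{2.2}$$
Precisely, the quantities (2.2) are bounded, and convergence in distribution holds along every subsequence on which they converge.

The matrices $B_{n,k}$ are defined in (4.12). To evaluate them, write $\Delta_A=n^{-1}(y^TAy-\operatorname{tr}TA)$ and
$$R(\zeta)=\sum_{i>N}\frac{u_iu_i^T}{\zeta-t_i},\qquad\Xi(\zeta)=\mathbb E\big[(\Delta_{R(\zeta)}+\Delta_{R(\zeta)}^2)\,yy^T\big].$$

**Theorem 2.3.** Suppose Assumptions a–e hold.

1. We have $B_{n,k}=o(d^{-1/2})$.
2. If $\xi_1$ has moments of all orders, then $B_{n,k}=O(d^{-1})$.
3. If in addition $\max_{i\le N}\|u_i\|_\infty^2=O(\theta)$, then for every $\epsilon>0$,
$$B_{n,k}=\psi_n'(\alpha_{n,k})\,U_k^T\Xi U_k+\frac{\alpha_{n,k}}n\operatorname{tr}(TR^2\Xi)\,I+O\Big(\frac{(\theta+d^{-1})^{1/2-\epsilon}}d\Big),\tag{2.3}$$
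where $R$ and $\Xi$ are evaluated at $\alpha_{n,k}$.

The error in (2.3) is $o(n^{-1/2})$ when $\theta\ge n^{-2/3+\epsilon}$. For smaller $\theta$ the CLT still holds with the exact centering (4.12), but we have a closed form only for its leading term. By (2.1), a unit eigenvector $u$ for $\alpha_{n,k}$ has coordinates satisfying
$$(\alpha_{n,k}-D_{ii})\,u(i)=(QQ^Tu)(i)=O(\sqrt\theta).\tag{2.4}$$
Hence the condition in part 3 holds whenever $\limsup\max_iD_{ii}<\alpha_K$.

**Remark 2.4.** Under (e1) we have $\tau_k\asymp1$ and $B_{n,k}=o(n^{-1/2})$. For block-diagonal $\Sigma$ we then recover Theorems 2.5 and 2.7 of [9] for the $N$ largest eigenvalues, with two adjustments. The centering uses $\psi_n$, since no rates are assumed in Assumptions a and c. Also, the quantity $\nu_0(\lambda)$ of [9] should be read as $1-c+c\int\lambda^2(\lambda-x)^{-2}F_{c,H}(dx)$, which is the value given by Lemma 6.2 there.

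**Remark 2.5.** For a simple spike and $H\ne\delta_0$, the variance (2.2) is bounded below, so $\tau_k/\sqrt n$ is the exact order of the fluctuation. Indeed, its numerator equals
$$\psi'(\alpha_k)^2\operatorname{Var}\big((u^Ty)^2\big)+2\alpha_k^2\psi'(\alpha_k)(1-\psi'(\alpha_k))+o(1).$$
Conditioning on $x$ and using $\mathbb E\eta_i^4\ge\omega_i/(4\theta)$ gives $\mathbb E(u^Ty)^4\ge(64\theta)^{-1}\sum_iu(i)^4D_{ii}^2$. By (2.4), the coordinates with $D_{ii}\le\alpha_k/2$ contribute $O(1)$ to $\tau_k^2$. Thus $\mathbb E(u^Ty)^4\ge\tau_k^2/C-C$.

Finally, the logarithmic threshold cannot be lowered.

**Proposition 2.6.** Suppose $p/n\to c$, $\mathbb E\xi_1^4<\infty$, $\theta_i=\theta$ and $C^{-1}\le\Sigma_{ii}\le C$. If $d\to\infty$ and $d=o(\log n)$, then $\lambda_m\to\infty$ in probability for every fixed $m$.

We do not treat the window $d\asymp\log n$.

## 3. Application

### 3.1. The block model with a vanishing observation rate

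**Corollary 3.1.** Suppose Assumptions a–e hold and $\Sigma=\operatorname{diag}(\Sigma_N,\Sigma_S)$, where the fixed $N\times N$ block $\Sigma_N$ carries the spikes. Let $\theta\to0$ and $\theta_i/\theta\to\bar\theta_i$ for $i\le N$, with $\alpha_i=\bar\theta_i\Sigma_{ii}$ strictly decreasing. Then the variables $\sqrt{n\theta}\,(\lambda_i-\rho_{n,i})$, $i\le N$, converge to independent centered Gaussians with variances $\psi'(\alpha_i)^2\bar\theta_i\mathbb Ex_i^4$.

*Proof.* The first block of $T$ tends to $\operatorname{diag}(\alpha_i)$, so $u_i$ tends to the $i$th coordinate vector up to sign, and $\theta\tau_i^2\to1$. For $i\le N$, $\theta\,\mathbb Ey(i)^4\to\bar\theta_i\mathbb Ex_i^4$, while all mixed fourth moments of these coordinates are $O(1)$. Apply Theorems 2.2 and 2.3(1). ∎

### 3.2. A factor shared by all coordinates

**Corollary 3.2.** Let $\xi$ be Gaussian, $p/n\to c$, $\theta_i=\theta\to0$ and $n\theta/\log n\to\infty$. Let $\Sigma=I+(\ell/\theta)uu^T$, with $u=p^{-1/2}(1,\dots,1)^T$ and $\ell>\sqrt c$. Then
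$$\sqrt n\,(\lambda_1-\rho_{n,1}-B_{n,1})\xrightarrow{d}N\big(0,\,2(1+\ell)^2(1-c/\ell^2)\big),\qquad B_{n,1}=\frac{2\ell^2+6\ell+3+c+o(1)}{\ell\,n\theta}.$$
In particular, $B_{n,1}$ can be omitted if and only if $n\theta^2\to\infty$.

*Proof.* Put $m=p\theta$. Then $T=(1+(1-\theta)\ell/m)I+\ell uu^T$, so the assumptions hold with $\alpha_1=1+\ell$, $\psi'(\alpha_1)=1-c/\ell^2$ and $\tau_1\to1$. Given $b$, the variable $u^Ty$ is Gaussian, and its conditional variance tends to $1+\ell$ in $L^2$. Hence $\kappa(u,u,u,u)\to0$, which gives the limit law.

Write $x_i=\varepsilon_i+f\sqrt{\ell/m}$ with independent standard Gaussians $\varepsilon_i,f$. Put $A=\sum b_ix_i^2=\theta\|y\|^2$ and $V=\sum b_ix_i=\sqrt m\,u^Ty$. Given $f$, these are i.i.d. sums, and
$$\mathbb E(A\mid f)=m+\ell f^2,\qquad\mathbb E(V^2\mid f)=m+(m+1-\theta)\ell f^2,$$
$$\mathbb E\operatorname{Var}(A\mid f)\sim3m,\qquad\mathbb E\operatorname{Cov}(A,V^2\mid f)\sim(3+6\ell)m.$$
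Thus $\operatorname{Var}A\sim3m$ and $\operatorname{Cov}(A,V^2)\sim(3+6\ell+2\ell^2)m$. The conditional covariance of $A$ and $V$ is $O_p(\sqrt m)$. So $(A-\mathbb EA)/\sqrt m$ and $V/\sqrt m$ converge, with all moments, to independent Gaussians.

Since $\Delta_R=(A-\mathbb EA)/(\ell d)+O(1/n)$ in every $L^r$,
$$d\,u^T\Xi u\to\frac{3+6\ell+2\ell^2}\ell+\frac{3c(1+\ell)}{\ell^2},\qquad\frac dn\operatorname{tr}(TR^2\Xi)\to\frac{3c}{\ell^3}+\frac{3c^2}{\ell^4}.$$
Substitute these limits in (2.3). ∎

## 4. Proof of theoretical results

By Assumption c, the matrices $Q$, $\Sigma P$ and $T$ have bounded norm, and the rows of $Q$, $Q^T$ and $\Sigma P$ have norm $O(\sqrt\theta)$. Let $L$ be the $3p\times p$ matrix obtained by stacking $I$, $Q^T$ and $\Sigma P$. For $g\in\mathbb C^p$ put
$$\|g\|_*=\|g\|+\theta^{-1/4}\|g\|_4,\qquad|g|_L=\theta^{-1/4}\|Lg\|_4.$$
Then $\theta^{-1/4}\|g\|_4\le|g|_L\le C\|g\|_*$, and $\|u_i\|_*^2\le C\tau_k$ for $i\in I_k$.

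Let $\mathbb P^{(0)}=\mathbb P$ and $\mathbb P^{(i)}=\mathbb P(\,\cdot\mid b_i=1)$. For a function $h$ of one pair $(b,\xi)$, put
$$\langle h\rangle=\max_{0\le i\le p}\big(\mathbb E^{(i)}|h|^2\big)^{1/2}.$$
If $h$ also depends on other columns, they are held fixed.

### 4.1. Resolvent estimates

Let $z$ be nonreal and range over a bounded set, and put $v=|\operatorname{Im}z|$. In estimates involving $z$, the symbols $\lesssim$ and $O(\cdot)$ allow a factor $Cv^{-C}$. We take $\operatorname{Im}z>0$; the other case follows by conjugation.

Let $G=(z-S)^{-1}$, let $G_l$ be the resolvent with column $l$ removed, and put $\beta_l=(1-y_l^TG_ly_l/n)^{-1}$. Since $\operatorname{Im}(z/\beta_l)\ge v$ and $\|G-G_l\|\le2/v$,
$$G-G_l=\frac{\beta_l}nG_ly_ly_l^TG_l,\qquad Gy_l=\beta_lG_ly_l,\qquad|\beta_l|\lesssim1,\qquad|\beta_l|\,\|G_ly_l\|^2\lesssim n.\tag{4.1}$$
We abbreviate $y_1,\beta_1$ to $y,\beta$. For deterministic unit vectors $g,g'$, the Efron–Stein inequality and Lemma 5.1(1) give
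$$\operatorname{Var}(g^TGg')+\operatorname{Var}(g^TG_1g')\lesssim n^{-1}\mathbb E\|G_1g\|_*^2\|G_1g'\|_*^2\lesssim d^{-1}.\tag{4.2}$$

**The deterministic equivalent.** By [24], the equation $\psi_n(\zeta)=z$ has a unique solution $\zeta=\zeta(z)$ in the upper half-plane. It is analytic in $z$ and converges to the corresponding solution for $\psi$. The equation shows that $\zeta$ is bounded, and its imaginary part gives
$$\operatorname{Im}\zeta\ge v,\qquad\frac1n\sum_{i>N}\frac{t_i^2}{|\zeta-t_i|^2}=1-\frac v{\operatorname{Im}\zeta}.\tag{4.3}$$
Put $w=z/\zeta$, $M=(z-wT)^{-1}$ and $m_k=(z-w\alpha_{n,k})^{-1}$.

Let $\chi=n^{-1}\operatorname{tr}TG_1$ and $\bar\chi=\mathbb E\chi$. By bounded differences, $\chi-\bar\chi=O(n^{-1/2})$ in every $L^r$. Set
$$\bar w=(1-\bar\chi)^{-1},\qquad\bar M=(z-\bar wT)^{-1},\qquad\Delta=\Delta_{G_1}+\chi-\bar\chi,$$
where the bars do not denote conjugation. We have $\operatorname{Im}(z/\bar w)\ge v$, so $|\bar w|+|\bar w|^{-1}+\|\bar M\|\lesssim1$. Moreover,
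$$\beta-\bar w=\bar w\beta\Delta=\bar w^2(\Delta+\beta\Delta^2).$$
Now $z\mathbb EG-I=\mathbb E\beta yy^TG_1$, and $\|\mathbb E(G-G_1)\|\lesssim1/n$ by (4.1). Therefore
$$\mathbb EG=\bar M+\bar M\mathcal E+O(1/n),\tag{4.4}$$
where
$$\mathcal E=\bar w^2\big\{\mathbb E\Delta_{G_1}yy^TG_1+T\,\mathbb E(\chi-\bar\chi)G_1+\mathbb E\beta\Delta^2yy^TG_1\big\}.\tag{4.5}$$
The first term is $O(1/d)$ by Lemma 5.1(3). The second is $O((nd)^{-1/2})$ by (4.2). For the third, use $|\beta\Delta^2|\lesssim\min(|\Delta|,|\Delta|^2)$ and Lemma 5.2(1). This gives $\|\mathcal E\|\lesssim\varepsilon_n$, where
$$\varepsilon_n=d^{-1}+\sup_{\|A\|\le1}\big\langle\min(|\Delta_A|,|\Delta_A|^2)\big\rangle.$$
By Lemma 5.3, $\varepsilon_n=o(d^{-1/2})$, and $\varepsilon_n=O(1/d)$ if $\xi_1$ has all moments.

Applying $n^{-1}\operatorname{tr}(T\,\cdot)$ to (4.4) yields $\psi_n(z/\bar w)=z+e$ with $|e|\lesssim\varepsilon_n$. If $|e|\le v/2$, then $z/\bar w=\zeta(z+e)$ by uniqueness, and Cauchy's estimate gives $|z/\bar w-\zeta(z)|\lesssim|e|$. If $|e|>v/2$, this bound is trivial. Hence
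$$|\bar w-w|+\|\mathbb EG-M\|\lesssim\varepsilon_n,\qquad\mathbb E\langle\beta-w\rangle\lesssim d^{-1/2}.\tag{4.6}$$

We use the Helffer–Sjöstrand formula
$$f(S)=-\frac1\pi\int\bar\partial\tilde f(z)\,G(z)\,d^2z,\qquad f\in C_c^\infty(\mathbb R).$$
The compactly supported extension $\tilde f$ can be chosen with $|\bar\partial\tilde f|\le Cv^r$ for any fixed $r$, so the factors $v^{-C}$ do no harm. Near a point where $f$ is affine, $\tilde f$ is the same affine function.

Since $\operatorname{Im}w\le0$ and $w\to1$ as $z\to i\infty$, each function $(z-wt_i)^{-1}$ is the Cauchy transform of a probability measure. Across $(\psi_n(\zeta_*),\infty)$, the function $\zeta$ continues analytically as the real inverse of $\psi_n$. On this interval the measure therefore vanishes if $i>N$. If $i\in I_k$, it is an atom at $\rho_{n,k}$ of mass
$$\nu_{n,k}=\alpha_{n,k}\psi_n'(\alpha_{n,k})/\rho_{n,k}\longrightarrow\nu_k>0.$$
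For $f\in C_c^\infty((\psi(\zeta_*),\infty))$, (4.2) and (4.6) now give
$$\mathbb Ef(S)=\sum_k\nu_{n,k}f(\rho_{n,k})U_kU_k^T+O(\varepsilon_n),\qquad\operatorname{Var}(g^Tf(S)g')=O(1/d).\tag{4.7}$$

**The $\ell^4$ estimate.** Put $v_0=(\log d)^{-2}$. We claim that for a deterministic unit vector $u$, large $n$ and $v\ge v_0$,
$$\mathbb E\|G_1u\|_*^4\lesssim\|u\|_*^4,\qquad\mathbb E|G_1u-Mu|_L^4\lesssim d^{-1}\|u\|_*^4.\tag{4.8}$$
Let $g=G_1u$, $\mathfrak m^4=\mathbb E\|g\|_*^4$ and $X=L(G-G_1)u$. Apply the martingale Rosenthal inequality to each coordinate, followed by Jensen's inequality:
$$\mathbb E\|L(G-\mathbb EG)u\|_4^4\le Cn^2\,\mathbb E\sum_h(\mathbb E_y|X_h|^2)^2+Cn\,\mathbb E\|X\|^4.$$
By (4.1), $\mathbb E\|X\|^4\lesssim n^{-2}\mathbb E|g^Ty|^4\lesssim n^{-2}\mathfrak m^4$. Also $\mathbb E_y|X_h|^2\lesssim n^{-2}(LG_1\Phi G_1^*L^T)_{hh}$, where $\Phi=\mathbb E_y|g^Ty|^2yy^T$. By Lemma 5.1(1) and (2),
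$$\|\Phi\|_F=\sup_{\|A\|_F=1}\mathbb E_y|g^Ty|^2(\operatorname{tr}TA+n\Delta_A)\le C(\sqrt n+\theta^{-1/2})\|g\|_*^2\le C\sqrt n\,\|g\|_*^2.$$
Both Rosenthal terms are thus $\lesssim\mathfrak m^4/n$. Dividing by $\theta$, we obtain $\mathbb E|G_1u-\mathbb EGu|_L^4\lesssim\mathfrak m^4/d$.

For the mean, the identity
$$(\zeta-T)^{-1}=(\zeta-D)^{-1}+(\zeta-D)^{-1}QQ^T(\zeta-T)^{-1}$$
and the row bound on $Q$ show that $\|Mg'\|_*\lesssim\|g'\|_*$ for all $g'$. As in (4.4), $\mathbb EG-M=M\,\mathbb E(\beta-w)yy^TG_1+O(1/n)$. By Lemma 5.2(3) and (4.6),
$$\|\mathbb EGu-Mu\|_*\lesssim d^{-1/4}(1+\mathfrak m).$$
Hence $\mathfrak m\lesssim\|u\|_*+d^{-1/4}\mathfrak m$. Since $v_0^{-C}d^{-1/4}\to0$, the last term can be absorbed, and (4.8) follows.

**Two resolvents.** Fix nonreal $z,z'$, and let primes denote evaluation at $z'$. Build $G$ and $G'$ from two samples that share $sn$ columns and are otherwise independent. We claim that for deterministic unit vectors $g,g'$, uniformly in $s$,
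$$g^TGTG'g'=\frac{g^TMTM'g'}{1-s\gamma}+o_{L^2}(1),\qquad\gamma=\frac1n\sum_{i>N}\frac{t_i^2}{(\zeta-t_i)(\zeta'-t_i)}.\tag{4.9}$$
By (4.1), removing a column $y$ changes the left side by at most three terms of size $O(n^{-1}|y^Tg_1||y^Tg_2|)$, with $g_1,g_2$ bounded and independent of $y$. Its variance is therefore $O(1/d)$. The variable $n^{-1}\operatorname{tr}TGTG'$ has differences $O(1/n)$, so it concentrates around its mean $\chi_2$.

In the identity
$$z\,\mathbb EGTG'=T\,\mathbb EG'+\frac1n\sum_l\mathbb E\beta_ly_ly_l^TG_lTG',$$
an unshared column contributes $wT\,\mathbb EGTG'+o(1)$, by Lemma 5.2(1) and (4.6). For a shared column, expanding $G'$ by (4.1) produces the additional term
$$\mathbb E\Big[\beta_l\beta_l'\,\frac{y_l^TG_lTG_l'y_l}n\,y_ly_l^TG_l'\Big]=ww'\chi_2TM'+o(1),$$
by Lemmas 5.2(1) and 5.3. Thus $\mathbb EGTG'=(1+sww'\chi_2)MTM'+o(1)$. Taking the trace against $T$ gives $ww'\chi_2=(1+sww'\chi_2)\gamma+o(1)$. By (4.3), $|\gamma|$ stays below a constant less than one. This proves (4.9).

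### 4.2. Proof of Proposition 2.1

By (4.7), with probability tending to one each neighbourhood of $\rho_k$ contains at least $|I_k|$ eigenvalues. It therefore suffices to prove
$$\lambda_{N+1}\le\psi(\zeta_*)+o_p(1).\tag{4.10}$$
Passing to subsequences, we may assume that $\inf\theta>0$ or that $\theta\to0$.

**The case $\inf\theta>0$.** Here $\|\Sigma\|\le C$. Suppose first that $\xi_1$ is bounded. We use Theorem 2.2 and Lemma 2.3 of [21], which apply to sub-Gaussian entries and a bounded deterministic $\Theta\succ0$. They state that, with probability tending to one, $\|S\|\le C$ and $S\Theta$ has no eigenvalue in a given compact interval of $(0,\infty)$, provided this interval avoids the supports of the finite-$n$ and limiting Marchenko–Pastur laws of $\Theta^{1/2}T\Theta^{1/2}$.

Take $\Theta=I-(1-\epsilon)\sum_{i\le N}u_iu_i^T$ with $0<\epsilon<\zeta_*/\alpha_1$. By [25], these supports lie to the left of $\psi(\zeta_*)+o(1)$. The matrices $S$ and $\Theta^{1/2}S\Theta^{1/2}$ have the same compression to $\{u_1,\dots,u_N\}^\perp$. The min–max principle gives (4.10).

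In general, write $\xi=\xi'+\xi''$, where the entries of $\xi'$ are centered truncations and $\mathbb E(\xi_1'')^4\le\epsilon^4$. The corresponding vectors $y_l''$ satisfy $\mathbb E(g^Ty_l'')^4\le C\epsilon^4$ for unit $g$. By (5.1), $\max_l\|y_l''\|^2\le C\epsilon^2n$ with probability tending to one.

Tikhomirov [26, Theorem 1] shows that $m\ge2p$ i.i.d. centered isotropic vectors $a_l$, whose one-dimensional marginals have fourth moments at most $B$, satisfy
$$\Big\|\sum_la_la_l^T\Big\|\le C\big(\max_l\|a_l\|^2+m\sqrt B\big)$$
with probability at least $1-1/p$. Apply this to $y_l''/(C\epsilon)$, made isotropic by adding independent Gaussian vectors, with extra columns if $n<2p$. It follows that $\xi''$ changes each $\sqrt{\lambda_j}$ by at most $C\epsilon+o_p(1)$. Letting $\epsilon\to0$ proves (4.10).

**The case $\theta\to0$: reduction.** Now (e2) or (e3) holds, so $d/\log n\to\infty$. Since $D\preceq T$, at most $N$ indices satisfy $D_{ii}>t_{N+1}$. Let the columns of $V$ be an orthonormal basis of the space spanned by these coordinate vectors and by $P\operatorname{range}(\Sigma_1)$. Let $Z=(\eta_{ij}x_{ij}/\sqrt n)$ with those rows deleted. We show below that
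$$\|Z\|^2\le\psi(\zeta_*)+o_p(1).\tag{4.11}$$
A unit vector $g\perp V$ has $\|Q^Tg\|\le C\sqrt\theta$, and $\|(\xi_{ij})\|=O_p(\sqrt n)$. By (2.1) and (4.11), the compression of $S$ to $V^\perp$ has norm at most $\psi(\zeta_*)+o_p(1)$. Since $\mathbb E\operatorname{tr}V^TSV\le C$, we also have $\|S\|=O_p(1)$.

Suppose that $\lambda_{N+1}\ge\psi(\zeta_*)+2\epsilon$, that $\|S\|\le C'$, and that the compression has norm at most $\psi(\zeta_*)+\epsilon$. Every unit vector $g$ in the span of the first $N+1$ eigenvectors of $S$ then satisfies
$$\sqrt{\psi(\zeta_*)+2\epsilon}\le\|S^{1/2}g\|\le\sqrt{\psi(\zeta_*)+\epsilon}+\sqrt{C'}\,\|V^Tg\|.$$
Choose $f\ge0$ in (4.7) with $f=1$ on $[\psi(\zeta_*)+2\epsilon,C']$. Then $V^Tf(S)V$ has $N+1$ eigenvalues bounded away from zero. But by (4.7) it is within $o_p(1)$ of a matrix of rank at most $N$. Thus (4.11) implies (4.10).

**Row and column sums.** By (5.1), $\max_i|n^{-1}\sum_jx_{ij}^2-\Sigma_{ii}|=o_p(1)$. Write $x_j=x_j^0+x_j^1$ according to $\Sigma^{1/2}=\Sigma_0^{1/2}+\Sigma_1^{1/2}$. An eigenpair $(\ell,g)$ of $\Sigma_1$ with $\ell>0$ has $\ell\le C/\theta$ and $\ell\|g\|_\infty^2\le C$. The Fuk–Nagaev inequality gives
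$$\mathbb P(\sqrt\ell\,|g^T\xi|>\epsilon\sqrt n)\le\frac{C\ell}{\epsilon^4n^2}+2e^{-\epsilon^2n/(C\ell)}=o(1/n).$$
So $\max_j\|x_j^1\|^2=o_p(n)$, and also $\operatorname{tr}\Sigma_1=o(n)$. Applying (5.1) to $x_j^0$, we get
$$\max_j|x_j^T\Omega x_j-\operatorname{tr}\Omega\Sigma|=o_p(n)$$
for each deterministic diagonal matrix $0\preceq\Omega\preceq I$.

**The clipped matrix.** Let $Z'$ be obtained from $Z$ by clipping each $x_{ij}$ to $[-a_n,a_n]$, where $a_n^2\log n=o(d)$. For small $\epsilon$, partition the rows into the $O(1/\epsilon)$ classes $\mathcal R_r=\{i:(r-1)\epsilon\le D_{ii}<r\epsilon\}$. Along a subsequence, put $s_r=(r+1)\epsilon$ and $c_r=\lim|\mathcal R_r|/n+\epsilon^2$.

Given the $x_{ij}$, the entries of $Z'$ are independent and centered. By the preceding paragraph, they satisfy the hypotheses of Lemma 5.4 with probability tending to one. The spectral distribution of $D$ tends to $H$, because $\operatorname{tr}QQ^T\le Cp\theta$. The lemma gives $\|Z'\|^2\le\psi(\zeta_*)+C\epsilon+o_p(1)$. It remains to choose $a_n$ so that $\|Z-Z'\|=o_p(1)$.

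Under (e2), take $a_n=\sqrt d/\log n$. The probability that some observed entry exceeds $a_n$ in modulus is at most $Cnd\,a_n^{-q}\to0$. Outside this event,
$$\|Z-Z'\|_F^2\le\frac{\theta^2}d\sum_{i,j}x_{ij}^2\mathbf 1_{\{|x_{ij}|>a_n\}},$$
and the right side has mean at most $Cd\,a_n^{2-q}\to0$.

Under (e3), choose $a_n'\to\infty$ with $a_n'^2\log n=o(d)$, and take $a_n=a_n'+C\sqrt{\mu\log n}$. With probability tending to one, $\max|x_{ij}^1|\le a_n-a_n'$. On this event the clipped amounts are at most $e_{ij}=(|x_{ij}^0|-a_n')_+$. By symmetrization and contraction given the $x_{ij}$, it suffices to show $\mathbb E\|Z''\|=o(\sqrt d)$, where $Z''=(\pm b_{ij}e_{ij})$ has independent random signs.

The vectors $x_j^0$ are uniformly sub-Gaussian. Gaussian linearization therefore gives a $c_0>0$ such that $\mathbb E\exp(c_0\sum_{(i,j)\in J}(x_{ij}^0)^2)\le2^{|J|}$ for every set $J$ of entries. For integers $m_{ij}\ge1$, it follows that
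$$\mathbb E\prod_J(b_{ij}e_{ij})^{2m_{ij}}\le\prod_J\theta'\,m_{ij}!\,(2/c_0)^{m_{ij}},\qquad\theta'=2\theta e^{-c_0a_n'^2/2}=o(\theta).$$
Thus $\mathbb E\operatorname{tr}(Z''Z''^T)^k$ is at most the same moment of a matrix with i.i.d. entries $\sqrt{2/c_0}\,\mathrm{Ber}(\theta')N(0,1)$.

Take $k=\lceil\log n\rceil$ and condition on these Bernoulli variables. By [5] and Gaussian concentration, the norm of the comparison matrix is at most $C\sqrt{m_*+\log n}$ in $L^{2k}$, where $m_*$ is the largest number of nonzero entries in a row or column. Chernoff's bound gives $\|m_*\|_{L^k}\le C(n\theta'+\log n)$. Hence $\mathbb E\|Z''\|\le C\sqrt{n\theta'+\log n}=o(\sqrt d)$. This proves (4.11). ∎

### 4.3. Proof of Theorem 2.2

The quantities (2.2) are bounded by Lemma 5.1(1). We may pass to a subsequence on which all $1/\tau_k$ and all $\kappa(u_i,u_j,u_{i'},u_{j'})/(\tau_k\tau_{k'})$ converge. Put
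$$F_k(z)=\frac{\sqrt n}{\tau_k}U_k^T(G-\mathbb EG)U_k.$$
By (4.2) and (4.8), $\|F_k(z)\|_{L^2}\lesssim1$ for $v\ge v_0$.

**A CLT at fixed $z$.** Let $\mathbb E_l$ denote conditioning on the first $l$ columns. For $i,j\in I_k$, put $g_i=G_lu_i$ and $X_l=(y_l^Tg_i)(y_l^Tg_j)$. Then
$$F_k(z)_{ij}=\frac1{\sqrt n\,\tau_k}\sum_l(\mathbb E_l-\mathbb E_{l-1})\beta_lX_l.$$
By (4.8), the variables $\|g_i\|_*^4/\tau_k^2$ are uniformly integrable. Lemma 5.2(2) and (4.6) give $\mathbb E|\beta_l-w|^2|X_l|^2=o(\tau_k^2)$. We may thus replace $\beta_l$ by $w$.

By Jensen's inequality, it is enough to check the Lindeberg condition for $X_l$, and hence for $|y_l^Tg_i|^2$. Let $h=\mathbf 1\{|y_l^Tg_i|^2>\epsilon\sqrt n\,\tau_k\}$. Markov's inequality gives
$$\langle h\rangle^2\le\frac{C(\|g_i\|^2+\|g_i\|_\infty^2/\theta)}{\epsilon\sqrt n\,\tau_k}\le\frac{C\|g_i\|_*^2}{\epsilon\tau_k\sqrt d}=o_p(1).$$
Lemma 5.2(2) then yields $\mathbb Eh|y_l^Tg_i|^4=o(\tau_k^2)$, as required.

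To compute conditional covariances, let $g'_{i'}$ be defined like $g_{i'}$, but at $z'$ and with the columns after $l$ resampled. Let $X_l'$ be the analogue of $X_l$ for $z',i',j'$. The conditional bilinear covariance of $(\mathbb E_l-\mathbb E_{l-1})X_l$ and $(\mathbb E_l-\mathbb E_{l-1})X_l'$ is
$$\mathbb E_{l-1}\big[(g_i^TTg'_{i'})(g_j^TTg'_{j'})+(g_i^TTg'_{j'})(g_j^TTg'_{i'})+\kappa(g_i,g_j,g'_{i'},g'_{j'})\big].$$
By Lemma 5.1(1) and (4.8), we may replace each $g_i$ by $Mu_i=m_ku_i$ in the cumulant, and likewise for the primed vectors. The $L^1$ error is $o(\tau_k\tau_{k'})$. The other two terms are given by (4.9) with $s=l/n$, since one column has negligible effect.

As $\int_0^1(1-s\gamma)^{-2}ds=(1-\gamma)^{-1}$, the martingale CLT shows that the $F_k$ have jointly centered Gaussian finite-dimensional limits. Their bilinear covariance is the limit of
$$\frac{w(z)m_k(z)^2\,w(z')m_{k'}(z')^2}{\tau_k\tau_{k'}}\Big[\kappa(u_i,u_j,u_{i'},u_{j'})+\frac{\alpha_k^2(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})}{1-\gamma(z,z')}\Big].\tag{$*$}$$
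This determines the law, because $F_k(\bar z)=\overline{F_k(z)}$.

**Smoothing.** Choose $\delta>0$ so that the intervals $[\rho_k-4\delta,\rho_k+4\delta]$ are disjoint and lie in $(\psi(\zeta_*),\infty)$. Let $\varphi_k\in C_c^\infty((\rho_k-2\delta,\rho_k+2\delta))$ equal one on $[\rho_k-\delta,\rho_k+\delta]$, and put $f_k(t)=(t-\rho_{n,k})\varphi_k(t)$.

Let $\mathsf k(s)$ be the probability density proportional to $\exp(-\cosh(s/v_0))$. It is even and entire. Uniformly in $|t|\le v_0$,
$$\int|\mathsf k(s+it)|\,ds\le C,\qquad\int_{|s|>\delta/2}|\mathsf k(s+it)|\,ds=O(n^{-2}).$$
The second bound holds because $\cosh(\delta/(2v_0))\ge d^2\ge\log^2n$ for large $n$. Define
$$\Pi_k=\int\mathsf k(s)\,U_k^T\varphi_k(S-s)U_k\,ds,\qquad\Lambda_k=\int\mathsf k(s)\,U_k^Tf_k(S-s)U_k\,ds,$$
and
$$B_{n,k}=(\mathbb E\Pi_k)^{-1/2}(\mathbb E\Lambda_k)(\mathbb E\Pi_k)^{-1/2}.\tag{4.12}$$
Applying (4.7) uniformly in $|s|\le\delta/2$ and using that $\mathsf k$ is even, we obtain
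$$\mathbb E\Pi_k=\nu_{n,k}I+O(\varepsilon_n),\qquad\mathbb E\Lambda_k=O(\varepsilon_n).\tag{4.13}$$

The Helffer–Sjöstrand formula gives
$$\frac{\sqrt n}{\tau_k}(\Lambda_k-\mathbb E\Lambda_k)=-\frac1\pi\int\bar\partial\tilde f_k(z)F_k^\sharp(z)\,d^2z,\qquad F_k^\sharp(z)=\int\mathsf k(s)F_k(z+s)\,ds.\tag{4.14}$$
Shift the contour of the last integral by $iv_0\operatorname{sign}(\operatorname{Im}z)$. For $|s|\le\delta/2$ use $\|F_k\|_{L^2}\lesssim1$, and elsewhere use $\|F_k\|\le2\sqrt n/v_0$. This proves $\|F_k^\sharp(z)\|_{L^2}\lesssim1$ for **all** $v>0$. The part of (4.14) with $v<\epsilon$ is therefore uniformly small in $L^2$ as $\epsilon\to0$.

On $\{v\ge\epsilon\}$, Cauchy's estimate shows that $F_k$ is uniformly Lipschitz in $L^2$. So $F_k^\sharp-F_k\to0$ there, and the integral is uniformly approximated by Riemann sums. Hence the variables (4.14) have a joint centered Gaussian limit, whose covariance is obtained by integrating the limit of $(*)$. In the same way, $\Pi_k-\mathbb E\Pi_k=O_p(\tau_k/\sqrt n)$.

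The limit of $(*)$ continues meromorphically across $(\psi(\zeta_*),\infty)$ in each variable. We have $|\gamma|<1$ throughout, and $1-\gamma(\rho_k,\rho_k)=\psi'(\alpha_k)$. By Stokes' theorem, each integration takes a residue at $\rho_k$ or $\rho_{k'}$. For the limiting functions,
$$\operatorname*{Res}_{z=\rho_k}(z-\rho_k)\,w\,m_k^2=\frac{\rho_k}{\alpha_k}\nu_k^2=\nu_k\psi'(\alpha_k).$$
So the limiting covariance of (4.14) is $\nu_k\nu_{k'}$ times the limit of (2.2).

**Passage to eigenvalues.** Let $\widehat U_k$ contain the sample eigenvectors indexed by $I_k$, and put
$$A=\widehat U_k^TU_k,\qquad\Pi_k^\circ=A^TA,\qquad\Lambda_k^\circ=A^T\operatorname{diag}(\lambda_j-\rho_{n,k})_{j\in I_k}A.$$
By Proposition 2.1, with probability tending to one we have $\Pi_k=\Pi_k^\circ+O(1/n)$ and $\Lambda_k=\Lambda_k^\circ+O(1/n)$, and $A$ is invertible.

Set $\mathfrak h(\Pi,\Lambda)=\Pi^{-1/2}\Lambda\Pi^{-1/2}$. Since $A(\Pi_k^\circ)^{-1/2}$ is orthogonal, the eigenvalues of $\mathfrak h(\Pi_k^\circ,\Lambda_k^\circ)$ are exactly the $\lambda_j-\rho_{n,k}$, $j\in I_k$. The map $\mathfrak h$ is continuously differentiable near $(\nu_kI,0)$, where its derivative is $(\dot\Pi,\dot\Lambda)\mapsto\dot\Lambda/\nu_k$. Consequently
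$$W_{n,k}:=\frac{\sqrt n}{\tau_k}\big(\mathfrak h(\Pi_k^\circ,\Lambda_k^\circ)-B_{n,k}\big)=\frac{\sqrt n}{\nu_k\tau_k}(\Lambda_k-\mathbb E\Lambda_k)+o_p(1).$$
This completes the proof. ∎

### 4.4. Proof of Theorem 2.3

Parts 1 and 2 follow from (4.12) and (4.13). For part 3, put $e_n=(\theta+1/d)^{1/2}$ and $E_n=e_n^{1-2\epsilon}/d$. Each of $n^{-1}$, $(nd)^{-1/2}$ and $d^{-3/2}$ is $O(E_n)$.

By (4.2) and (4.6), Lemma 5.1(3) applies to $G_1-M$ with $\delta\lesssim d^{-1/2}$. It gives
$$\mathbb E\Delta_{G_1}yy^TG_1=(\mathbb E\Delta_Myy^T)M+O(E_n),\qquad\|\Delta-\Delta_M\|_{L^2}\lesssim e_n/\sqrt d.$$
By Lemma 5.3, both $\Delta$ and $\Delta_M$ are $O(d^{-1/2})$ in every $L^r$. Interpolation and Hölder's inequality give $\|\Delta^2-\Delta_M^2\|_{L^2}\lesssim E_n$. The coupling in Lemma 5.3 and the bound $|\beta-w|\lesssim|\Delta|+1/d$ then give $\mathbb E\langle\beta\Delta^2-w\Delta_M^2\rangle\lesssim E_n$.

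Next, $wM-R(\zeta)=\sum_{j\le N}u_ju_j^T/(\zeta-t_j)$. By (5.2) and the hypothesis on $\|u_j\|_\infty$, each $u_j^Ty$ has bounded moments under every $\mathbb P^{(i)}$. Hence $w\Delta_M-\Delta_R=O(1/n)$ in all the corresponding $L^r$ norms. From (4.5) and Lemma 5.2(1) we conclude that $\mathcal E=w\,\Xi(\zeta)M+O(E_n)$, where $\|\Xi\|\lesssim1/d$. Thus (4.4) becomes
$$\mathbb EG-M=(\bar w-w)MTM+wM\Xi M+O(E_n).$$

Apply $n^{-1}\operatorname{tr}(T\,\cdot)$. The left side gives $w^{-1}-\bar w^{-1}+O(1/n)$, and $w^2n^{-1}\operatorname{tr}(TM)^2=1-\psi_n'(\zeta)+O(1/n)$. Therefore
$$\psi_n'(\zeta)(\bar w-w)=\frac wn\operatorname{tr}(TR^2\Xi)+O(E_n).$$
By (4.3), $|\psi_n'(\zeta)|\ge v/C$. It follows that
$$U_k^T(\mathbb EG-M)U_k=wm_k^2J(\zeta)+O(E_n),\qquad J=U_k^T\Xi U_k+\frac{\alpha_{n,k}\operatorname{tr}(TR^2\Xi)}{n\psi_n'}I.$$

Insert this in the Helffer–Sjöstrand formula for $f_k(\cdot-s)$, $|s|\le\delta/2$. The main term gives the residue of $(z-\rho_{n,k}-s)wm_k^2J$ at $\rho_{n,k}$. The terms linear in $s$, including the contribution of $M$, vanish on integration against $\mathsf k$. Hence
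$$\mathbb E\Lambda_k=\nu_{n,k}\psi_n'(\alpha_{n,k})J(\alpha_{n,k})+O(E_n).$$
Together with (4.12) and (4.13), this proves (2.3). ∎

### 4.5. Proof of Proposition 2.6

Fix $A>1$ and let $k=\lceil Ad\rceil$. A given row has exactly $k$ observed entries with probability at least $(d/k)^ke^{-2d}=n^{-o(1)}$. With probability tending to one there are at least $m$ such rows; take the first $m$.

Given the row counts, their observed sets are independent uniform $k$-subsets, so they are disjoint with probability tending to one. The corresponding principal submatrix of $S$ is then diagonal. Since the data are independent of the mask, the law of large numbers shows that its diagonal entries are at least $A/C-o_p(1)$. Interlacing finishes the proof, because $A$ is arbitrary. ∎

## 5. Some lemmas

We first record two standard facts. The families $|a^T\xi|^4/\|a\|^4$ and $|\xi^TA\xi-\operatorname{tr}A|^2/\|A\|_F^2$ are uniformly integrable over all $a$, $A$ and dimensions. To see this, split each entry into a bounded centered part, for which all moments of these ratios are bounded, and a remainder that is small in $L^4$. In particular,
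$$\sup_{\|A\|_F^2\le Cn}\mathbb P(|\xi^TA\xi-\operatorname{tr}A|>\epsilon n)=o(1/n).\tag{5.1}$$

Second, a sum of independent centered vectors in a Hilbert space, bounded by $a$ and with total variance $\sigma^2$, has $L^r$ norm at most $C_r(\sigma+a)$, by Rosenthal's inequality. Let $\sigma_i$ be the $i$th column of $\Sigma^{1/2}=(\sigma_{ik})$. Then $g^Ty=a_g^T\xi$, where
$$a_g=Q^Tg+\sum_i\eta_ig_i\sigma_i,\qquad(\mathbb E\|a_g\|^r)^{1/r}\le C_r(\|g\|+\theta^{-1/2}\|g\|_\infty).\tag{5.2}$$

The first lemma tracks the dependence of fourth moments on $\theta$. An exact covariance formula for quadratic forms appears in [21, Lemma 2.1]. Matrices inside quadratic forms are taken to be complex symmetric.

**Lemma 5.1.** Under Assumptions a–c, the following hold.

1. $|\kappa(g_1,\dots,g_4)|\le C\prod_s|g_s|_L$. In particular, $\mathbb E|g^Ty|^4\le C\|g\|_*^4$.
2. $\mathbb E|n\Delta_A|^2\le C\|A\|_F^2/\theta$ for deterministic $A$.
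3. Let $A,A'$ be random matrices of norm at most one, jointly independent of $y$. Suppose $\mathbb E|g^TAg'|^2\le\delta^2$ for all deterministic unit $g,g'$; the value $\delta=1$ is always allowed. Then
$$\|\mathbb E\Delta_Ayy^TA'\|\le C(1/n+\delta/d),\qquad\mathbb E|\Delta_A|^2\le C(1/n+\delta^2/d).$$

*Proof.* Given $\xi$, the mean of $g^Ty$ is $g^TQ\xi$. The conditional joint cumulants of order $m\ge2$ are $\sum_i\kappa_m(\eta_i)x_i^m\prod_sg_{si}$, where $|\kappa_m(\eta_i)|\le C\theta^{1-m/2}$. Put $\dot g=Q^Tg$, $\ddot g=\Sigma Pg$ and $\kappa_\xi=\mathbb E\xi_1^4-3$. By the law of total cumulance, $\kappa$ is a sum of the following terms and their permutations:
$$\kappa_\xi\sum_k\dot g_{1k}\dot g_{2k}\dot g_{3k}\dot g_{4k},\qquad\sum_i\kappa_4(\eta_i)\,\mathbb Ex_i^4\,g_{1i}g_{2i}g_{3i}g_{4i},$$
$$\sum_i\omega_ig_{1i}g_{2i}\Big(\frac2\theta\ddot g_{3i}\ddot g_{4i}+\kappa_\xi\sum_k\sigma_{ik}^2\dot g_{3k}\dot g_{4k}\Big),$$
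$$\sum_{i,j}\omega_i\omega_jg_{1i}g_{2i}g_{3j}g_{4j}\Big(2\Sigma_{ij}^2+\kappa_\xi\sum_k\sigma_{ik}^2\sigma_{jk}^2\Big),$$
$$\sum_i\kappa_3(\eta_i)g_{1i}g_{2i}g_{3i}\Big(\frac{3\Sigma_{ii}}{\sqrt\theta}\ddot g_{4i}+\kappa_\xi\sum_k\sigma_{ik}^3\dot g_{4k}\Big).$$
The symmetric matrix $(\sigma_{ik}^2)$ has bounded row sums, and $\sum_j\Sigma_{ij}^2\le\|\Sigma\|\Sigma_{ii}\le C/\theta$. Hence $\kappa$ is a sum of boundedly many terms
$$\frac1\theta\sum_{h,h'}\Gamma_{hh'}(Lg_1)_\bullet(Lg_2)_\bullet(Lg_3)_\bullet(Lg_4)_\bullet,\tag{5.3}$$
where each $\bullet$ stands for $h$ or $h'$, and $\Gamma$ has bounded absolute row and column sums. Hölder's inequality gives part 1.

By multilinearity, $\mathbb E_y|n\Delta_A|^2$ is at most $C\|A\|_F^2$ plus boundedly many terms $\theta^{-1}\sum|\Gamma_{hh'}|\,|(LAL^T)_{\bullet\bullet}|^2$. This gives part 2. Since $\sum|\Gamma_{hh'}|\le Cn$, it also gives the second bound in part 3.

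Similarly, $n\,g^T\mathbb E_y(\Delta_Ayy^T)A'g'$ equals $2g^TTATA'g'$ plus terms
$$\frac1\theta\sum\Gamma_{hh'}(LAL^T)_{\bullet\bullet}(Lg)_\bullet(LA'g')_\bullet.$$
Take expectations and apply Cauchy–Schwarz. The vector of $L^2$ norms of the coordinates of $LA'g'$ has bounded Euclidean norm, so each such term is $O(\delta/\theta)$. ∎

**Lemma 5.2.** Under Assumptions a–c, there is a bounded nondecreasing function $\varpi$, independent of $n$ and with $\varpi(0+)=0$, such that the following hold.

1. $\|\mathbb Ehyy^T\|\le C\langle h\rangle$.
2. If $|h|\le1$, then $\mathbb E|h||g^Ty|^4\le\varpi(\langle h\rangle)\|g\|_*^4$.
3. If $|h|\le1$, then $\|(\mathbb Ehyy^T)g\|_*\le C\langle h\rangle^{1/2}\|g\|_*$.

*Proof.* Let $\|g\|=1$ and $J=\{i:|g_i|>\sqrt\theta\}$, and let $g^\circ$ be the restriction of $g$ to $J^c$. Since $|J|\le1/\theta$, the count $n_J=\sum_{i\in J}b_i$ has bounded moments under every $\mathbb P^{(i)}$. For $m=2,4$, Hölder's inequality on the observed coordinates in $J$ gives
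$$\mathbb E|h||g^Ty|^m\le C\,\mathbb E|h||y^Tg^\circ|^m+C\theta^{1-m/2}\sum_{i\in J}|g_i|^m\,\mathbb E^{(i)}\big(|h|\,n_J^{m-1}|x_i|^m\big).$$
For $m=2$, Cauchy–Schwarz bounds this by $C\langle h\rangle$, which proves part 1. By (5.2) and the first fact above, the families $|y^Tg^\circ|^4$ and $n_J^3x_i^4$ are uniformly integrable. The case $m=4$ therefore proves part 2.

For part 3, put $a=(\mathbb Ehyy^T)g$. Separate the $i$th summand of $g^Ty$, and use that $b_i$ is independent of the other summands and of $x_i$. This gives
$$|a_i|\le C\langle h\rangle|g_i|+C\sqrt\theta.$$
Hence $|a_i|^4\le C\langle h\rangle^4|g_i|^4+C\theta|a_i|^2$. Sum over $i$ and use $\|a\|\le C\langle h\rangle$. ∎

**Lemma 5.3.** Under Assumptions a–c, the variables $d|\Delta_A|^2$ are uniformly integrable under the measures $\mathbb P^{(i)}$, over all $n$, $i$ and deterministic $\|A\|\le1$. There is a coupling of $\mathbb P^{(i)}$ and $\mathbb P$ that changes each $\Delta_A$ by $O(1/d)$ in $L^2$. If $\xi_1$ has all moments, this change is $O(1/d)$, and $\Delta_A$ is $O(d^{-1/2})$, in every $L^r$.

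*Proof.* The coupling adds $\theta^{-1/2}(1-b_i)x_i$ to the $i$th coordinate of $y$. This changes $\Delta_A$ by at most $n^{-1}(2\theta^{-1/2}|x_i||(Ay)_i|+x_i^2/\theta)$, which is $O(1/d)$ by (5.2). It remains to work under $\mathbb P$.

Given $b$, we have $y^TAy=\xi^TA_b\xi$, where
$$\|A_b\|_F\le\theta^{-1}\Big\|\sum_ib_i\sigma_i\sigma_i^T\Big\|_F,\qquad\operatorname{tr}A_b=\theta^{-1}b^T(A\circ\Sigma)b.$$
The mean of the sum has Frobenius norm at most $\theta\|\Sigma\|_F\le C\sqrt d$. Its centered part is $O(\sqrt d)$ in every $L^r$, by Rosenthal's inequality. So $\|A_b\|_F/n=O(d^{-1/2})$ in every $L^r$. The first fact above, or the usual moment bound for quadratic forms when all moments exist, now handles $\xi^TA_b\xi-\operatorname{tr}A_b$.

By Schur's inequality, $\|A\circ\Sigma\|\le\max_i\Sigma_{ii}\le C$. Resample each $b_i$ in turn to $b_i'$. The squared changes of $b^T(A\circ\Sigma)b$ sum to at most
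$$C\sum_i(b_i+b_i')+C\|(A\circ\Sigma)b\|^2\le C\sum_i(b_i+b_i').$$
The moment form of the Efron–Stein inequality [7] bounds the centered $L^r$ norm by $C_r$ times the $L^r$ norm of the square root of this sum. Hence $(\operatorname{tr}A_b-\mathbb E\operatorname{tr}A_b)/n=O(d^{-1/2})$ in every $L^r$. ∎

The last lemma is a version of the comparison in [5, 20] with several classes of rows.

**Lemma 5.4.** Let $Z$ be a $p\times n$ matrix, $p\le Cn$, with independent centered entries satisfying $|Z_{ij}|\le\delta_n$, where $\delta_n^2\log n\to0$. Suppose the rows form a fixed number of classes $\mathcal R_r$, and that for fixed $s_r,c_r>0$,
$$\sum_j\mathbb EZ_{ij}^2\le s_r\quad(i\in\mathcal R_r),\qquad\sum_{i\in\mathcal R_r}\mathbb EZ_{ij}^2\le c_rs_r\quad(j\le n).$$
Then for every $\zeta>\max_rs_r$,
$$\|Z\|^2\le\zeta\Big(1+\sum_r\frac{c_rs_r}{\zeta-s_r}\Big)+o_p(1).$$

*Proof.* Choose integers $\log n\ll k\ll m\le n$ such that $h_r:=\sqrt{s_r/m}\ge\delta_n$ for all $r$. Let $Z^\circ$ have $m+k$ columns and $\lceil c_rm\rceil+k$ rows of class $r$. Its entries in class $r$ are independent copies of $h_r\varsigma$, where $\varsigma=\sqrt3$ with probability $1/4$ and $\varsigma=-1/\sqrt3$ otherwise. Then $\mathbb E\varsigma=0$, $\mathbb E\varsigma^2=1$, and $\mathbb E\varsigma^l\ge1$ for all $l\ge2$.

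Expand $\mathbb E\operatorname{tr}(ZZ^T)^k$ over closed walks. Group the walks by shape, meaning the pattern of coincidences among vertices together with the classes of the row vertices. Only shapes in which every edge $e$ has multiplicity $l_e\ge2$ contribute. Write $h_e=h_r$ if the row end of $e$ is in class $r$.

On a spanning tree use $|\mathbb EZ_e^{l_e}|\le h_e^{l_e-2}\mathbb EZ_e^2$, and on the other edges use $|\mathbb EZ_e^{l_e}|\le h_e^{l_e}$. Sum over labels from the leaves to the root. A shape with $a$ column vertices and $a_r$ non-root row vertices of class $r$ contributes at most
$$p\,m^a\prod_r(c_rm)^{a_r}\prod_eh_e^{l_e}.$$
A shape has at most $k$ vertices on each side. Its contribution for $Z^\circ$ is therefore at least this expression divided by $p$. Hence
$$\mathbb E\|Z\|^{2k}\le p(m+k)\,\mathbb E\|Z^\circ\|^{2k}.$$

The matrix $Z^\circ Z^{\circ T}$ is an ordinary sample covariance matrix with no population outliers. By [2], its norm converges in probability to the right edge of its limiting spectrum. By [25], this edge is the minimum of the stated bound over $\zeta>\max s_r$. Talagrand's concentration inequality for convex Lipschitz functions shows that $\|Z^\circ\|$ is within $C\sqrt{k/m}=o(1)$ of its median in $L^{2k}$. Since $(p(m+k))^{1/(2k)}\to1$, Markov's inequality completes the proof. ∎
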